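# Almost-Stable Polygamy for Spectrum Access on Arbitrary Interference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stable polygamy problem (SPP) of Ben Ami and Cohen, $L$ cells and $S$ channels rank each other, and cells may share a channel if they are not adjacent in an interference graph. A stable allocation need not exist. We prove near-stability guarantees that hold on every interference graph, with at most one channel per cell and no interference.

First, for arbitrary rankings and any fixed $\alpha>0$, some allocation leaves all but $\alpha L$ cells with only $O(\ln^2 S)$ blocking channels each. Second, suppose that each cell senses each channel independently with probability $\theta$ and contests only the channels it has sensed. Then, for arbitrary rankings, all but an expected fraction $O((\theta\ln^2S)^{1/8})$ of the cells can be made exactly stable. The remaining cells may hold channels that they did not sense. Third, suppose that the cells' rankings are independent and uniformly random, and let $S\to\infty$. Then almost all cells can be left with no blocking channel among their top $d=o(S/\ln^2S)$ choices, and on some graphs this fails for $d=\Omega(S)$. If all degrees are at most $S$, almost all cells can be made stable with respect to their full rankings.

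The first two results extend to arbitrary downward-closed constraints, such as cumulative interference, with $\ln S\ln(LS)$ in place of $\ln^2S$. These are existence results. For suitable polynomial parameters and incomplete lists, finding an allocation of the first kind is PPAD-hard.

**Index Terms:** Spectrum access, stable matching, interference graph, channel reuse, random preferences, second moment method.

## I. Introduction

A wireless network serves more cells than it has channels by letting distant cells transmit on the same channel. Cells differ in the channels they prefer, and the operator may give them different priorities on different channels. An allocation is stable if a cell is denied a better channel only when that channel is taken by an interfering cell of higher priority.

### A. Stable Matching for Spectrum Access with Channel Reuse

Without reuse, a stable allocation always exists by the theorem of Gale and Shapley [2], which was applied to spectrum access in [3]. Ben Ami and Cohen [1] added an interference graph and called the resulting model the stable polygamy problem (SPP). They solved it on every graph when both sides share a common utility, a setting whose learning version is studied in [4].

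For two-sided preference rankings, they showed that a stable polygamy can fail to exist. They proved that their re-propose and reject (RP&R) algorithm succeeds on disjoint unions of complete graphs, and they studied other graphs by simulations with random rankings. This leaves a basic question: how much stability can be guaranteed when the interference graph is arbitrary?

The difficulty is that interference creates complementarities. A cell that takes a channel displaces its neighbors, which frees the channel for their neighbors, and so on. A single decision can therefore affect the whole network, and the monotonicity behind deferred acceptance is lost.

### B. Main Results

A channel *blocks* a cell if the cell prefers it to its assignment and no higher-priority neighbor holds it. All allocations below are interference-free and give each cell at most one channel.

**1) A guarantee for arbitrary rankings:** On every graph, some allocation leaves all but $\alpha L$ cells with $O(\alpha^{-2}\ln(1/\alpha)\ln^2S)$ blocking channels each (Theorem 1). The bound depends on neither the number of cells nor their degrees.

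**2) Exact stability of almost all cells under random sensing:** Take any instance, and let each cell sense each channel independently with probability $\theta$. Our main result (Theorem 2) is that all but an expected fraction $O((\theta\ln^2S)^{1/8})$ of the cells can be made stable with respect to their sensed channels. The graph and the rankings on both sides may be chosen by an adversary before the sensing. The exceptional cells may hold unsensed channels. Theorems 1 and 2 also hold for arbitrary downward-closed constraints, with $\ln S\ln(LS)$ in place of $\ln^2S$.

**3) A nearly sharp threshold for random rankings:** Let the cells' rankings be independent and uniform, let the channels' rankings be arbitrary, and let $S\to\infty$. On every graph, almost all cells can be left with no blocking channel among their top $d$ choices if $d=o(S/\ln^2S)$ (Theorem 3). On some graphs this is impossible for $d=\Omega(S)$ (Theorem 4). If all degrees are at most $S$, almost all cells can be left with no blocking channel at all (Theorem 3).

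**4) A computational limit:** Our proofs do not give efficient algorithms. With incomplete lists and a polynomially small exceptional fraction, finding the allocation promised by Theorem 1 is PPAD-hard (Theorem 5).

### C. Other Related Work

The closest results concern large markets with complementarities. Random markets with few couples have stable matchings with high probability [5], [6], but this can fail with linearly many couples [6]. Che, Kim and Kojima [7] allow general complementarities for finitely many firms with continuous preferences over a continuum of workers. Here every cell may take part in complementarities, the number of channels grows, and no continuity is assumed.

Other approaches perturb capacities [8], give up non-wastefulness [9], or require a perfect conflict structure [10]. The number of blocking pairs per agent is studied for one-to-one matching in [11]. Moment calculations for one-to-one stable matching with randomly admissible pairs appear in [12]. Restricting users to their best few channels is used for channel allocation in [13].

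Several of our tools are borrowed. Combining a weak second moment bound with concentration follows Frieze [14]. Lemma 1 is a hypercontractive inequality of the kind studied by Ahlswede and Gács [15]. Counting configurations through a short description of their mean fields is in the spirit of [16], and the count of heavy offers resembles the Kleitman–Winston argument [17]. The main new steps are the response rules of Lemma 3 and the bound on pairs of solutions in Lemma 6.

## II. System Model and Problem Formulation

### A. Formulation of Almost-Stable Polygamy

There are $L$ cells and $S\ge2$ real channels, numbered $1,\dots,S$. A virtual channel $V$ stands for being unassigned. Cell $\ell$ has a list $\Lambda_\ell$ of real channels and a strict ranking $\succ_\ell$ of $\Lambda_\ell\cup\{V\}$, with $V$ last. Channel $s$ has a strict ranking of the cells and a family of *feasible* sets of cells. This family contains the empty set and is closed under taking subsets.

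In the *graph model*, the feasible sets are the independent sets of an interference graph. In the *general model*, the families are arbitrary. Put

$$H=\begin{cases}\ln^2S&\text{in the graph model,}\\ \ln S\,\ln(LS)&\text{in the general model.}\end{cases}$$

**Definition 1 (Harmonious polygamy).** A harmonious polygamy $\phi$ gives each cell a value $\phi(\ell)\in\Lambda_\ell\cup\{V\}$ so that the holders of each real channel form a feasible set.

**Definition 2 (Availability).** A channel $s\in\Lambda_\ell$ is available to $\ell$ if $\ell$, together with the holders of $s$ that $s$ ranks above $\ell$, forms a feasible set. The set of available channels is $A_\ell(\phi)$.

A real channel is always available to its holders.

**Definition 3 (Stable cell).** An available channel $s$ blocks $\ell$ if $s\succ_\ell\phi(\ell)$. The number of such channels is $r_\ell(\phi)$. Cell $\ell$ is stable if $r_\ell(\phi)=0$.

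In the graph model with complete lists, all cells are stable exactly when $\phi$ is a stable polygamy in the sense of [1].

**Definition 4 (Stability under sensing).** Given sensed sets $K=(K_\ell)$ with $K_\ell\subseteq\Lambda_\ell$, cell $\ell$ is $K$-stable if $\phi(\ell)$ is its best element of $(K_\ell\cap A_\ell(\phi))\cup\{V\}$. Let $u(K)$ be the minimum, over all harmonious polygamies, of the number of cells that are not $K$-stable.

Equivalently, $u(K)$ is the least number of the lists $K_\ell$ that must be changed, within $\Lambda_\ell$, for an exactly stable polygamy to exist. Under *$\theta$-sensing*, each $s\in\Lambda_\ell$ belongs to $K_\ell$ with probability $\theta$, independently over all pairs $(\ell,s)$. All implied constants in this paper are absolute.

### B. Applications in Spectrum Access with Channel Reuse

Random sensing describes a wideband system in which each cell measures a random part of the spectrum and can lay claim only to what it has measured. The general model covers cumulative interference with fixed powers. There, a set of cells is feasible if each of them meets its signal-to-interference-plus-noise target, and removing a transmitter preserves feasibility.

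## III. Almost-Stable Polygamy under Arbitrary Preference Rankings

We construct a random harmonious polygamy in which a cell behaves nearly as if it scanned its available channels from best to worst and stopped at each with probability $\theta$. Assume that

$$\theta\ge 1/S,\qquad \theta H\le c_0,\tag{1}$$

where $c_0$ is a sufficiently small absolute constant. Set

$$\varepsilon=400\sqrt{\theta H},\qquad T=16\lceil\log_2S\rceil,\qquad \mu=1/T,\qquad p=1/(1-8\mu).$$

Then $S$ is large, $100\theta\le\varepsilon\le1/10$, $\theta\le\mu$ and $T\le47\ln S$. Since $p\le1+16\mu$, we also have $p^{\lceil\log_2S\rceil}<3$.

### A. Two Probabilistic Inequalities

For a nonnegative random variable $f$, write $\|f\|_Q=(\mathbb Ef^Q)^{1/Q}$.

**Lemma 1.** *Let the pairs $(\xi_\ell,\xi'_\ell)$ be independent, each equal to $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities $\mu$, $\mu$ and $1-2\mu$. For all nonnegative $f$ and $g$,*

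$$\mathbb E[f(\xi)g(\xi')]\le\|f(\xi)\|_p\,\|g(\xi')\|_p .$$

*Proof.* It suffices to treat one pair, since that case can be applied to the coordinates one at a time. Normalize $\mathbb Ef=\mathbb Eg=1$, and put $a=\mu(f(1)-1)$ and $b=\mu(g(1)-1)$. Then

$$\mathbb E[fg]=1-ab/(1-\mu)^2 .$$

Both norms are at least $1$, so by symmetry we may assume $a>0>b\ge-\mu$.

Let $\mathrm{KL}$ denote binary relative entropy, which satisfies $\mathrm{KL}(v\|v')\ge(v-v')^2/(2\max\{v,v'\})$. Jensen's inequality gives $\ln\|f\|_p\ge(1-1/p)\,\mathbb E[f\ln f]=8\mu\,\mathrm{KL}(\mu+a\|\mu)$, and likewise for $g$. Hence

$$\ln(\|f\|_p\|g\|_p)\ge8\mu\left(\frac{a^2}{2(\mu+a)}+\frac{b^2}{2\mu}\right)\ge2a|b|\ge\ln\mathbb E[fg].$$

For the middle step, the bracket is at least $(a^2+b^2)/(4\mu)$ if $a\le\mu$, and at least $a/4\ge a|b|/(4\mu)$ otherwise. ∎

We say that random variables $(X_s)$ have *exponent $Q$* if $\mathbb E\prod_sf_s(X_s)\le\prod_s\|f_s(X_s)\|_Q$ for all nonnegative functions $f_s$. Independent variables have exponent $1$.

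**Lemma 2.** *Let $X_s\in\{0,1\}$ have exponent $Q$, and let $X=\sum_sa_sX_s$ with $0\le a_s\le\theta$. For $0<\kappa\le1$ and $t>0$,*

$$\Pr\big(|X-\mathbb EX|>\kappa\,\mathbb EX+t\big)\le2e^{-\kappa t/(Q\theta)}.$$

*Proof.* Put $\lambda=\kappa/(Q\theta)$. Since $e^z-1\le z+z^2$ for $|z|\le1$, we have $\|e^{\pm\lambda a_sX_s}\|_Q\le\exp(\lambda(\pm1+\kappa)a_s\mathbb EX_s)$. Multiply these bounds and apply Markov's inequality. ∎

### B. The Randomized Offer and Accept (RO&A) Procedure

The pseudocode is given in Algorithm 1. Each channel makes offers in the order of its ranking. A cell may provisionally accept several offers, and surplus acceptances are discarded at the end.

Discarding an acceptance is costly if it had excluded many cells, so we treat such offers separately. In the graph model, a cell that accepts $s$ becomes the *witness* on $s$ of each lower-ranked neighbor that is not adjacent to an earlier acceptor of $s$. An offer is *heavy* if accepting it would make the cell the witness of more than $S^7$ cells. All other offers, and all offers in the general model, are *light*. Every pair $(\ell,s)$ has an independent coin that shows heads with probability $S^{-4}$.

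> **Algorithm 1: Randomized Offer and Accept (RO&A)**
>
> 1. For $s=1,\dots,S$, go through the cells $\ell$ that list $s$, in the order of the ranking of $s$:
>    - Offer $s$ to $\ell$ if $\ell$ and the cells that have accepted $s$ form a feasible set.
>    - If the offer is heavy, $\ell$ accepts exactly when the coin of $(\ell,s)$ shows heads.
>    - If the offer is light, $\ell$ answers by its response rule, defined below.
> 2. Each cell keeps its first heavy acceptance, or its first light acceptance if it has no heavy one, and discards the rest. A cell with no acceptance receives $V$.

Let $\psi$ be the set of accepted pairs and $\psi_s$ its part on channel $s$. The set $\psi$ determines the set $O_\ell$ of channels offered to each cell, the set $D$ of discarded pairs, and the output $\phi$. The output is harmonious.

**Acceptance rates.** Fix rates $x_{\ell,s}\in[0,\theta]$. In the *isolated run* of channel $s$, a light offer to $\ell$ is accepted independently with probability $x_{\ell,s}$, and heavy offers are answered by the coins. Let $q_{\ell,s}$ be the probability that $\ell$ is offered $s$ in this run. It is a polynomial in $x$. By Brouwer's theorem we can choose $x$ so that, for all $s\in\Lambda_\ell$,

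$$x_{\ell,s}=\theta e^{-(1+\varepsilon)y_{\ell,s}},\qquad\text{where}\quad y_{\ell,s}=\theta\sum_{t\succ_\ell s}q_{\ell,t}.\tag{2}$$

The same formula defines $y_{\ell,V}$. Set $x_{\ell,s}=q_{\ell,s}=0$ for $s\notin\Lambda_\ell$. We drop the index $\ell$ when the cell is fixed, and write $x(O)=\sum_{s\in O}x_s$.

The number $m_\ell=\sum_sx_sq_s$ is a left Riemann sum of $e^{-(1+\varepsilon)y}$ on $[0,y_V]$ with mesh at most $\theta$. It exceeds the integral by an amount between $0$ and $\theta$. Therefore

$$1-\varepsilon-e^{-(1+\varepsilon)y_V}\le m_\ell\le1-\varepsilon/2.\tag{3}$$

**Response rules.** A response rule receives offers in increasing order of channel index and answers each at once, using private randomness. Let $\beta(Y|O)$ be the probability that it accepts exactly $Y$ when offered $O$. The probability of an outcome of Algorithm 1 factors as

$$\Pr(\psi)=\prod_\ell P_\ell(\psi),\tag{4}$$

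where $P_\ell\le1$ is the value of $\beta$ for the light offers and answers of $\ell$, multiplied by the coin probabilities for its heavy offers. In particular, a rule matters only through the function $\beta$. We would like to have

$$\beta(\{s\}|O)=x_s\quad(s\in O),\qquad\beta(\emptyset|O)=1-x(O).\tag{5}$$

This is impossible when $x(O)>1$. The next lemma achieves (5) on the sets that matter, while keeping the channels nearly independent.

**Lemma 3.** *For every partition of the channels into batches $I_1,\dots,I_T$, there are response rules with the following properties.*

*(a) Each $\psi_s$ has the law of the isolated run and is independent of the coins of the other channels.*

*(b) The variables $\psi_s$ have exponent $3$ within each batch and exponent $3T$ overall.*

*(c) Equation (5) holds whenever $x(O\cap I_b)\le\mu$ for all $b$.*

*Proof.* Call a rule on a set of channels *exact* if it satisfies (5) whenever $x(O)\le\mu$.

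An exact rule $\beta$ can be implemented as follows. Draw $U$ uniformly from $[0,1]$. As long as the total rate of the offers, including the current one, is at most $\mu$, accept only the offer at which this total first reaches $U$. Answer later offers using the conditional probabilities of $\beta$ given the earlier offers and answers. By exactness, this implementation has the same function $\beta$. Conditioning on $U\le\mu$ and on $U>\mu$ gives rules $\beta^1$ and $\beta^0$ with

$$\beta=\mu\beta^1+(1-\mu)\beta^0.\tag{6}$$

When $x(O)\le\mu$, the rule $\beta^0$ accepts nothing, and $\beta^1$ accepts at most one channel, namely $s$ with probability $x_s/\mu$.

Let $\beta_I$ and $\beta_J$ be exact rules on disjoint sets $I$ and $J$. To merge them, the cell draws a pair $(\xi,\xi')$ as in Lemma 1. It then answers offers from $I$ by $\beta_I^{\xi}$ and, independently, offers from $J$ by $\beta_J^{\xi'}$. Since $\xi$ and $\xi'$ are never both $1$, the merged rule is exact on $I\cup J$.

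Suppose that all cells merge their rules independently. Offers on a channel depend only on acceptances on that channel. By (6), the run on $I$ therefore has the same law as before the merge, even conditionally on all coins, and so does the run on $J$. Given the vectors $\xi$ and $\xi'$, the two runs are independent, with laws that depend only on $\xi$ and on $\xi'$, respectively. Lemma 1 and Jensen's inequality give

$$\mathbb E[FF']\le\|F\|_p\|F'\|_p$$

for nonnegative functions $F$ and $F'$ of the two runs. Thus, if the channels in $I$ and the channels in $J$ each have exponent $Q$, those in $I\cup J$ have exponent $pQ$.

On a single channel, accepting with probability $x_s$ is an exact rule. Merge these rules along a balanced binary tree within each batch. This gives an exact rule for the batch, with exponent at most $p^{\lceil\log_2S\rceil}<3$.

Finally, each cell selects one batch uniformly at random. It uses that batch's rule $\beta^1$ there, and the rules $\beta^0$ in the other batches. This gives (c). By (6), the law of each batch is preserved, which gives (a) and the first part of (b). Hölder's inequality over the $T$ batches gives the second part. ∎

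### C. Analysis of RO&A

A cell *overflows* if $x(O_\ell\cap I_b)>\mu$ for some $b$. It is *typical* if it receives no heavy offer, does not overflow, has $A_\ell(\phi)=O_\ell$, and satisfies

$$\theta\,|\{t\in O_\ell:t\succ_\ell s\}|\le(1+\varepsilon/8)y_s+\varepsilon/8\quad\text{for all }s\in\Lambda_\ell\cup\{V\},\tag{7}$$

$$x(O_\ell)\ge m_\ell-\varepsilon/4.\tag{8}$$

By Lemma 3(c), a cell that does not overflow accepts at most one light offer. In particular, typical cells discard nothing.

**Lemma 4.** *For some partition into batches, the expected number of atypical cells is at most $4L/S^2$.*

*Proof.* Put $\pi=2\exp(-\varepsilon^2/(192T\theta))$. Then $\pi\le S^{-12}$ in the graph model, and $\pi\le(LS)^{-12}$ in the general model.

*Overflows.* Place the channels in independent uniformly random batches. We apply Lemma 2 twice, with $\kappa=\varepsilon/8$ and $t=\varepsilon\mu/8$. With $Q=1$ and (3), it shows that $\sum_{s\in I_b}x_sq_s\le(1-\varepsilon/4)\mu$, except with probability $\pi$. For such a partition, it shows with $Q=3$ that $x(O_\ell\cap I_b)\le\mu$, except with probability $\pi$. We can therefore fix a partition for which the expected number of overflowing cells is at most $2TL\pi\le LS^{-10}$.

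*Inequalities (7) and (8).* By Lemma 2 with $Q=3T$ and $\kappa=t=\varepsilon/8$, a cell violates one of these with probability at most $(S+2)\pi\le S^{-10}$.

*The general model.* With probability at least $1-2TL\pi\ge1-S^{-2}$, no cell overflows. Then nothing is discarded, and $A_\ell(\phi)=O_\ell$ for all $\ell$. This proves the lemma in the general model. The remaining steps concern the graph model.

*Heavy offers.* A cell has at most one witness on each channel, so a channel has at most $L/S^7$ heavy acceptances. Each heavy offer is accepted with conditional probability $S^{-4}$. The expected number of heavy offers over all channels is therefore at most $S\cdot S^4\cdot L/S^7=L/S^2$.

*Discarded witnesses.* If $A_\ell(\phi)\ne O_\ell$, then the witness $v$ of $\ell$ on some channel $s$ has discarded $s$. There are two possible reasons.

- Cell $v$ kept a heavy acceptance on another channel, so one of its coins outside $s$ shows heads. The identity of $v$ is determined by $\psi_s$. By Lemma 3(a), this event has probability at most $S^{-3}$ for each pair $(\ell,s)$. It affects at most $L/S^2$ cells in expectation.
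- Cell $v$ has several light acceptances and no heavy one, so it overflows. Such a cell is the witness of at most $S^8$ cells. This affects at most $S^8\cdot LS^{-10}=L/S^2$ cells in expectation.

Adding these bounds completes the proof. ∎

We use this partition from now on.

**Theorem 1.** *Let $0<\alpha\le1/2$. Every instance, in either model, has a harmonious polygamy in which all but at most $\alpha L$ cells have $O(\alpha^{-2}\ln(1/\alpha)\,H)$ blocking channels each.*

*Proof.* Take $\theta=c\alpha^2/H$, with the constant $c\le c_0$ so small that $5\varepsilon\le\alpha$. If $\theta<1/S$, the claim follows from $r_\ell\le S$. Otherwise (1) holds, and we run RO&A.

Put $y^*=\ln(1/\varepsilon)$, and let $a_\ell$ be the probability that $\ell$ is atypical. By Lemma 3(a), cell $\ell$ accepts a light offer of $s$ with probability between $x_s(q_s-a_\ell)$ and $x_sq_s$. So the probability that it is typical and holds a real channel with $y_s>y^*$ is at most

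$$\sum_{s:\,y_s>y^*}x_sq_s\le e^{-y^*}+\theta\le2\varepsilon .$$

Its expected number of light acceptances is at least $m_\ell-Sa_\ell$, so it is typical and assigned with probability at least $m_\ell-2Sa_\ell$. If $y_V>y^*$, then $m_\ell\ge1-2\varepsilon$ by (3), and the cell is unassigned with probability at most $2\varepsilon+2Sa_\ell$.

By Lemma 4, the expected number of cells that are atypical or have $y_{\phi(\ell)}>y^*$ is at most $4\varepsilon L+12L/S\le\alpha L$. By (7), every other cell has $r_\ell(\phi)\le2y^*/\theta$. ∎

## IV. Stability of Almost All Cells under Random Sensing

We show that an exactly stable polygamy exists with probability at least $e^{-O(\delta L)}$, where

$$\delta=(\theta H)^{1/4}.$$

Concentration then turns this into a statement about typical sensed sets. Lemmas 5 and 6 assume (1).

Obtain $\tilde K$ from the $\theta$-sensed sets $K$ by emptying each $K_\ell$ independently with probability $2\varepsilon$. Let $Z$ be the number of harmonious polygamies in which every cell is $\tilde K$-stable.

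### A. The Expected Number of Stable Polygamies

**Lemma 5.** *$\mathbb EZ\ge e^{-O(\varepsilon L)}$.*

*Proof.* Under a fixed $\phi$, cell $\ell$ is $\tilde K$-stable with probability

$$w_\ell(\phi)=\begin{cases}(1-2\varepsilon)\,\theta(1-\theta)^{r_\ell(\phi)},&\phi(\ell)\ne V,\\ 2\varepsilon+(1-2\varepsilon)(1-\theta)^{r_\ell(\phi)},&\phi(\ell)=V.\end{cases}$$

Thus $\mathbb EZ=\sum_\phi\prod_\ell w_\ell(\phi)$. By (1), we always have $w_\ell\ge e^{-S}$.

Now let $\phi$ be the output of RO&A, and let $\ell$ be typical. Inequality (7) and the bound $1-\theta\ge e^{-\theta(1+\theta)}$ give

$$(1-\theta)^{r_\ell(\phi)}\ge e^{-\varepsilon}e^{-(1+\varepsilon)y_{\phi(\ell)}}.$$

If $\ell$ is assigned, its factor in (4) is $P_\ell=x_{\phi(\ell)}$, which is given by (2). Otherwise $P_\ell=1-x(O_\ell)\le2\varepsilon+e^{-(1+\varepsilon)y_V}$, by (3) and (8). In both cases

$$w_\ell/P_\ell\ge(1-2\varepsilon)e^{-\varepsilon}\ge e^{-4\varepsilon}.$$

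An atypical cell has $w_\ell/P_\ell\ge e^{-S}$ and discards at most $S$ pairs.

The outcome $\psi$ is determined by $(\phi,D)$. The sum of $S^{-2|D|}$ over all sets $D$ of pairs is $(1+S^{-2})^{LS}\le e^{L/S}$. Hence, by (4), Jensen's inequality and Lemma 4,

$$e^{L/S}\,\mathbb EZ\ \ge\ \mathbb E_\psi\Big[S^{-2|D|}\prod_\ell\frac{w_\ell}{P_\ell}\Big]\ \ge\ \exp\Big(-4\varepsilon L-\frac{4L}{S^2}(S+2S\ln S)\Big).$$

Since $(\ln S)/S\le\theta\ln S\le\varepsilon$, the lemma follows. ∎

### B. Counting Pairs of Stable Polygamies

A small sample of channels predicts approximately how many channels are available in each part of a cell's ranking. We show that, given these predictions, a pair of stable polygamies has very little freedom left.

**Lemma 6.** *$\mathbb EZ^2\le e^{O(\delta L)}$.*

*Proof.* Let $w_\ell(\phi,\phi')$ be the probability that $\ell$ is $\tilde K$-stable under both $\phi$ and $\phi'$. Then $\mathbb EZ^2=\sum_{\phi,\phi'}\prod_\ell w_\ell(\phi,\phi')$. Set

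$$N=\lceil\delta/\theta\rceil,\qquad g=\lceil16\delta^{-2}\ln S\rceil,\qquad\eta=g/N.$$

We have $\delta\le\theta N\le2\delta$, $\theta\le\delta^4$ and $1/S\le\eta\le17\delta/\ln S$. Let $B$ contain each channel independently with probability $\eta$.

*Step 1: Windows.* Fix $(\phi,\phi')$ and a cell $\ell$. Each channel in $A_\ell(\phi)\cup A_\ell(\phi')$ has one of three *types*: available under $\phi$ only, under $\phi'$ only, or under both.

For each type $\tau$, cut the ranking of $\Lambda_\ell\cup\{V\}$ just after every $g$-th channel of type $\tau$ that lies in $B$. This gives intervals, the *windows* $(\tau,1),(\tau,2),\dots$, numbered from the best end. The last window is *open* and the others are *closed*. The *members* of a window $(\tau,j)$ are its channels of type $\tau$.

Call $\ell$ *regular* if each of its windows has at most $(1+\delta)N$ members and each closed window has at least $(1-\delta)N$. If $\ell$ is irregular, then in the ranked list of channels of one type there is a run that is either longer than $(1+\delta)N$ with at most $g$ channels in $B$, or shorter than $(1-\delta)N$ with at least $g$ channels in $B$. For a given run, Chernoff's bound limits this probability to $e^{-\delta^2g/4}\le S^{-4}$. There are at most $3S^2$ runs, so $\ell$ is irregular with probability at most $\eta$.

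Let $R$ consist of the irregular cells and the cells that hold a channel of $B$ under $\phi$ or $\phi'$. Then $\mathbb E_B|R|\le3\eta L$. By Jensen's inequality,

$$\mathbb E_B\,S^{-3|R|}\ge S^{-9\eta L}\ge e^{-O(\delta L)}.\tag{9}$$

*Step 2: Slots.* Now fix $B$. The *description* $\sigma$ of $(\phi,\phi')$ consists of $R$ and the values of $\phi$ and $\phi'$ on $R$. It determines all holders of the channels in $B$. It therefore determines the types of these channels for every cell, and hence all windows.

Give each window *slots* numbered $1,\dots,\lfloor(1+\delta)N\rfloor$. A slot is *sure* if its window is closed and its number is at most $(1-\delta)N$. For $\ell\notin R$, place the members of each window in its slots $1,2,\dots$ in increasing order of channel index. All members fit, and all sure slots are occupied. Let $z_\ell$ and $z'_\ell$ be the slots of $\phi(\ell)$ and $\phi'(\ell)$, with the value $V$ for an unassigned cell.

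We claim that $\sigma$ and $(z_\ell,z'_\ell)_{\ell\notin R}$ determine $(\phi,\phi')$. Reconstruct the channels in the order $s=1,\dots,S$, going down the ranking of each. When we reach $\ell$, we know the higher-ranked holders of $s$ under both polygamies. So we know whether $s$ has a type for $\ell$, and if so, its type and window. We also know the types of all channels of smaller index. If $\ell\notin R$, this identifies the slot of $s$, and comparison with $z_\ell$ and $z'_\ell$ shows whether $\ell$ holds $s$ in each polygamy. If $\ell\in R$, we read this from $\sigma$. The claim follows.

*Step 3: Candidates.* Fix $\sigma$ and $\ell\notin R$, and mark each slot of $\ell$ independently with probability $\theta$. Consider only the two types that are available under $\phi$. A slot of these types is a *candidate* if it is marked and no marked sure slot of these types lies in a window wholly before its own. The value $V$ is a candidate if no sure slot of these types is marked. Let $\nu$ be the number of candidates. Define candidates for $\phi'$, and their number $\nu'$, in the same way. These definitions depend only on $\sigma$ and the marks.

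For any pair with description $\sigma$, the marks on the occupied slots have the law of the sensed available channels. The best marked available channel, or $V$ if there is none, always gives a candidate. Therefore

$$w_\ell(\phi,\phi')\le2\varepsilon\,\mathbf 1[z_\ell=z'_\ell=V]+(1-2\varepsilon)\Pr(z_\ell\text{ and }z'_\ell\text{ are candidates for }\phi\text{ and }\phi').\tag{10}$$

Summed over all $(z_\ell,z'_\ell)$, the right side equals $2\varepsilon+(1-2\varepsilon)\mathbb E[\nu\nu']$.

We next show that $\mathbb E[\nu(\nu-1)]=O(\delta)$. Put $\rho=e^{-\delta/4}$. A closed window has at least $N/2$ sure slots, so they are all unmarked with probability at most $\rho^2$. Two distinct slots in windows numbered $j$ and $j'$ are therefore both candidates with probability at most

$$\theta^2\rho^{2(\max\{j,j'\}-1)}\le(\theta\rho^{j-1})(\theta\rho^{j'-1}).$$

Call $\theta\rho^{j-1}$ the *weight* of a slot in a window numbered $j$. Each window has at most $2N$ slots, and $\sum_{j\ge0}\rho^j=O(1/\delta)$, so the total weight is $O(1)$. A closed window has at most $2\delta N+1$ slots that are not sure, and there are only two open windows. The slots that are not sure thus have total weight $O(\delta)$. A pair of distinct candidates falls into one of three cases.

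- *The windows are disjoint.* The slot in the earlier window is not sure, so these pairs contribute $O(\delta)\cdot O(1)$.
- *One candidate is $V$.* The other is not sure, and it is a candidate with probability at most its weight. These pairs contribute $O(\delta)$.
- *The windows intersect.* The windows of each type partition the same ranking into intervals. For two given types, equal or not, at most one intersecting pair $(j,j')$ therefore has a given sum $j+j'$. These pairs contribute $O\big((\theta N)^2\sum_{j\ge0}\rho^j\big)=O(\delta)$.

The same bound holds for $\nu'$. Every nonnegative integer satisfies $\nu^2\le1+2\nu(\nu-1)$, so $\mathbb E[\nu\nu']\le\frac12\mathbb E[\nu^2+\nu'^2]\le1+O(\delta)$.

*Step 4: Summation.* By Step 2 and (10), the pairs with a given description contribute at most $(1+O(\delta))^L$ to $\mathbb EZ^2$. Moreover,

$$\sum_\sigma S^{-3|R|}\le\big(1+(S+1)^2S^{-3}\big)^L\le e^{O(\delta L)}.$$

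Thus, for every $B$,

$$\sum_{\phi,\phi'}S^{-3|R|}\prod_\ell w_\ell(\phi,\phi')\le e^{O(\delta L)}.$$

Averaging over $B$ and using (9) proves the lemma. ∎

### C. The Main Theorem

**Theorem 2.** *For every instance, in either model, and every $0<\theta\le1$, the $\theta$-sensed sets satisfy*

$$\mathbb E\,u(K)=O\big((\theta H)^{1/8}\big)\,L .$$

*Moreover, $\Pr\big(u(K)\ge\mathbb Eu(K)+tL\big)\le e^{-2t^2L}$ for all $t>0$.*

*Proof.* Changing one sensed set changes $u$ by at most $1$, because under a fixed $\phi$ it affects only that cell. The bounded differences inequality [18] states that such a function of $L$ independent variables deviates from its mean by at least $tL$, in a given direction, with probability at most $e^{-2t^2L}$. This gives the second claim.

If $\theta<S^{-2}$, assigning $V$ to every cell gives $\mathbb Eu\le\theta SL\le\sqrt\theta\,L$. Otherwise, add channels that nobody lists until $S\ge1/\theta$. This at most squares $S$, so it multiplies $H$ by at most $4$. If now $\theta H>c_0$, the claim is trivial. We may therefore assume (1).

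By the Cauchy–Schwarz inequality, Lemmas 5 and 6, and $\varepsilon=400\delta^2$,

$$\Pr\big(u(\tilde K)=0\big)=\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-O(\delta L)}.$$

By the bounded differences inequality, the same probability is at most $\exp(-2(\mathbb Eu(\tilde K))^2/L)$. Hence $\mathbb Eu(\tilde K)=O(\sqrt\delta\,L)$. Finally, $\mathbb Eu(K)\le\mathbb Eu(\tilde K)+2\varepsilon L$. ∎

**Remark 1.** In a graph of maximum degree $\Delta$, one can also require every assigned cell to hold a sensed channel. Move the exceptional cells to $V$. Moving $v$ affects only those neighbors of $v$ that sensed $\phi(v)$. Let $X_{v,s}$ count the neighbors of $v$ that sensed $s$, and put $t=2\theta\Delta+2\ln S$. Then $\mathbb E\max_s(X_{v,s}-t)_+\le\sum_s\mathbb Ee^{X_{v,s}-t}\le1/S$. So the expected number of cells that are not $K$-stable becomes at most $(1+t)\,\mathbb Eu(K)+L/S$.

### D. SPP with Uniformly Random Rankings

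Suppose that all lists are complete. Let $u_d$ be the minimum, over harmonious polygamies, of the number of cells that are blocked by one of their top $d$ channels.

**Theorem 3.** *Let the cells' rankings be independent and uniformly random, and let the constraints and the channels' rankings be fixed arbitrarily.*

*(a) In either model, $\mathbb Eu_d=O\big(((d+\ln S)H/S)^{1/8}\big)L$ for $1\le d\le S$.*

*(b) In the graph model, one can choose a harmonious polygamy for each profile so that the expected number of unstable cells of degree at most $S$ is $O(S^{-1/10}\sqrt{\ln S})\,L$.*

*Proof.* Give each cell a uniformly random auxiliary ranking and an independent $\theta$-sensed set $K_\ell$. Let its true ranking list $K_\ell$ first and the other channels afterwards, each part in auxiliary order. By symmetry, the true rankings are independent and uniform. We apply Theorem 2 conditionally on the auxiliary rankings.

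(a) Take $\theta=8(d+\ln S)/S$. If $\theta>1$, the claim is trivial. Otherwise $|K_\ell|\ge d$, except with probability $1/S$. A $K$-stable cell with $|K_\ell|\ge d$ is not blocked by any of its top $d$ channels.

(b) Take $\theta=S^{-4/5}$ and $\zeta=4S^{-1/10}\sqrt{\ln S}$. We may assume $\zeta<1$. Silence each cell independently with probability $\zeta$, meaning that it is given an empty list when Theorem 2 is applied.

Call an unsilenced cell *uncrowded* if it has at most $(1-\zeta/2)S$ unsilenced neighbors. By Chernoff's bound, a cell of degree at most $S$ is uncrowded, except with probability $\zeta+e^{-\zeta S/8}$. An uncrowded cell has at least $\zeta S/2$ available channels under every harmonious polygamy of the silenced instance.

Take a union bound over all $\phi$ and all sets of cells. The probability that some $\phi$ has at least $\zeta L$ uncrowded cells with $K_\ell\cap A_\ell(\phi)=\emptyset$ is at most

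$$(S+1)^L\,2^L\,e^{-\theta\zeta^2SL/2}=\big(2(S+1)S^{-8}\big)^L\le1/S.$$

A $K$-stable uncrowded cell with $K_\ell\cap A_\ell(\phi)\ne\emptyset$ holds the best available channel in its true ranking, so it is stable. The expected number of exceptions is $O(\zeta+(\theta\ln^2S)^{1/8})L=O(\zeta L)$. ∎

## V. Limits of Almost-Stable Polygamy

### A. Unsolvable Scenarios with Random Rankings

In the graph model, Theorem 3(a) gives $\mathbb Eu_d=o(L)$ when $d=o(S/\ln^2S)$. We now show that this range is optimal up to the factor $\ln^2S$. The case $d=S$ also shows that the degree condition in Theorem 3(b) cannot simply be dropped.

**Theorem 4.** *For every even $S$ and every $2\le d\le S$, there are interference graphs, with arbitrarily many cells, and channel rankings such that independent uniformly random cell rankings give $\mathbb Eu_d=\Omega((d/S)^{11})L$.*

*Proof.* Consider a cycle on cells $1,\dots,5$ with two channels $a$ and $b$. Channel $a$ ranks the cells as $1,2,3,4,5$, and channel $b$ ranks them as $3,4,5,1,2$. Cells $2$ and $3$ prefer $a$, and the others prefer $b$. In a stable polygamy, each pair in the cyclic sequence

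$$(1,a),\ (2,a),\ (3,a),\ (3,b),\ (4,b),\ (5,b),\ (1,b)$$

is used exactly when the preceding pair is not. Since the sequence has odd length, no stable polygamy exists.

Take $S/2$ such cycles, each with its own two channels, and a clique $C$ of $\lceil4S^2/d\rceil$ further cells. Join every two cells that lie in different parts. Each channel ranks its own cycle first, as above, then $C$, and then all other cells. This network has $L\le8S^2/d$ cells.

With probability at least $1-Se^{-S/2}\ge1/4$, every channel is among the top $d$ choices of at least $2S$ cells of $C$. Assume that this holds.

Suppose that a cycle cell holds a channel $s$ belonging to another cycle. Then nobody outside its cycle holds $s$, so $s$ is available to all of $C$. At most $S$ cells of $C$ are assigned, so at least $S$ cells are blocked by a top-$d$ channel.

Suppose instead that every cycle uses only its own channels. Call a cycle *bad* if all five of its cells have both of its channels among their top $d$, in the order prescribed above. Every bad cycle then contains a cell that is blocked by a top-$d$ channel.

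In both cases the number of such cells is at least the number of bad cycles. Independently of the rankings in $C$, a cycle is bad with probability at least $(d^2/(4S^2))^5$. Hence $\mathbb Eu_d=\Omega(S(d/S)^{10})=\Omega((d/S)^{11}L)$. Disjoint copies give arbitrarily large networks. ∎

**Remark 2.** Disjoint copies of the five-cycle, with lists $\{a,b\}$, have $\mathbb Eu(K)\ge\theta^{10}L/5$. The exceptional cells in Theorem 2 are therefore unavoidable, and their fraction cannot decay faster than a power of $\theta$.

### B. Computational Complexity of Almost-Stable Polygamy

We use the Pure-Circuit problem. Its variables take values in $\{0,1,\bot\}$, each variable is the output of one gate, and the variables of a gate are distinct. A NAND gate must output $0$ if both inputs are $1$, and must output $1$ if some input is $0$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$. Satisfying all gates is PPAD-complete [19].

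**Theorem 5.** *Fix $0<c<1/3$. In the graph model with incomplete lists, it is PPAD-hard to find a harmonious polygamy in which all but at most $S^{-c}L$ cells have at most $S^{1-c}$ blocking channels. Such a polygamy exists for all sufficiently large $S$.*

*Proof.* Existence follows from Theorem 1 with $\alpha=S^{-c}$.

Build a digraph on the variables of a Pure-Circuit instance, with a threshold $c_a$ on each arc $a$. A NAND gate gives an arc of threshold $0.5$ from each input to the output. A PURIFY gate gives a path of two arcs, through a new node, from the input to each output. The first arcs of these paths have thresholds $0.3$ and $0.5$, and both second arcs have threshold $0.5$. Suppose that numbers $z_i\in[0,1]$ satisfy:

- (i) $z_j\le0.1$ if $z_i\ge c_a$ for every arc $a=(i,j)$;
- (ii) $z_j\ge0.9$ if $z_i\le c_a-0.1$ for some arc $a=(i,j)$.

Read $z_i\le0.1$ as $0$, read $z_i\ge0.9$ as $1$, and read other values as $\bot$. This satisfies every gate, since no number lies in both $(0.2,0.3)$ and $(0.4,0.5)$.

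Let the digraph have $n$ nodes, and let $m$ be a multiple of $10$. Node $i$ receives a block of $m$ channels, divided into ten equal sub-blocks, and a clique $M_i$ of $m$ cells that list only this block. For each arc $a=(i,j)$ and each $h=1,\dots,10$, add a clique $C_{a,h}$ of $c_am$ cells, completely joined to $M_i$ and $M_j$. Its cells list block $i$ first and then sub-block $h$ of block $j$. There are no other edges. The channels of block $i$ rank the cliques of incoming arcs first, then $M_i$, and then all other cells. We have $S=nm$ and $L\le11S$.

Put $t=11S^{1-c}$, and choose $m$ polynomial in $n$ and so large that a solution exists and $t\le m/200$. In any solution, at most $t$ cells have more than $t$ blocking channels. Let $z_im$ be the number of channels of block $i$ that are held by cliques of incoming arcs. Let $F_i$ be the set of channels of block $i$ that are not held by $M_i$.

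Exactly $|F_i|$ cells of $M_i$ are unassigned, and each has at least $|F_i|-z_im$ blocking channels. Therefore

$$z_im\le|F_i|\le z_im+t .$$

Consider $C=C_{a,h}$ with $a=(i,j)$, and suppose that $k$ of its cells hold no channel of block $i$. Then $C$ holds $c_am-k$ channels of $F_i$, and every other channel of $F_i$ blocks each of these $k$ cells.

If $z_i\ge c_a$, each of these cells has at least $k$ blocking channels, so $k\le t$. At most $20$ cliques enter node $j$, and $20t/m\le0.1$. This gives (i).

If $z_i\le c_a-0.1$, then $k\ge m/10-t$. On block $j$, a cell of $C$ can be excluded only by another cell of $C$. If $C$ held fewer than $m/10-2t$ channels of its sub-block, more than $t$ of its cells would be unassigned, each with more than $t$ blocking channels. Summing over $h$ gives $z_j\ge1-20t/m$, which proves (ii). ∎

## VI. Conclusion

Stable polygamies need not exist, but on every interference graph the failure can be confined. Under arbitrary rankings, any fixed fraction below one of the cells can be left with $O(\ln^2S)$ blocking channels each. Under random sensing with $\theta=o(1/\ln^2S)$, almost all cells can be made exactly stable with respect to their sensed channels. For uniformly random rankings, the number of top choices that can be protected on every graph is determined up to a factor $\ln^2S$.

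We do not know whether the logarithmic factor can be removed, or whether the exceptional cells can always be kept on sensed channels without the degree-dependent loss of Remark 1. The exponent $1/8$ has not been optimized. We have not addressed the question in [1] about the convergence of RP&R on acyclic graphs, and it remains open which natural network models admit efficient algorithms with the guarantees proved here.
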